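\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\INPUT}{\item[{\bf Input:}]}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{Learning to Influence without the Giant Component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study influence maximization when the network is unknown and the only data are random seed sets and the sizes of their cascades. No constant factor approximation is possible in general. Balkanski, Immorlica, and Singer showed that their algorithm \textsc{COPS} achieves one in the stochastic block model. Their analysis combines the Erd\H{o}s--R\'enyi giant component theorem, branching processes, and a case analysis of which nodes lie in the giant component.

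We give a short proof of this guarantee that uses none of these tools. The giant component theorem is replaced by an induction that deletes one node at a time, and the case analysis by an exact formula for the overlap of two nodes. The only outside result we use is Hoeffding's inequality, for the sampling error. The proof treats communities of all sizes alike, gives an explicit approximation ratio, and allows the overlap parameter to be a constant.
\end{abstract}

\section{Introduction}

Influence maximization asks for $k$ members of a social network whose adoption of a product triggers the largest expected cascade. The question goes back to Domingos and Richardson~\cite{DR01}. Kempe, Kleinberg, and Tardos~\cite{KKT03} showed that in the standard diffusion models the objective is submodular, so that the greedy algorithm gives a constant factor approximation when the network is known.

The picture changes when the objective is seen only through data. Balkanski, Rubinstein, and Singer~\cite{BRS17} proved that polynomially many sampled values do not suffice for a constant factor approximation, even for coverage functions. Positive results therefore assume more. One can restrict the function, for example by bounding its curvature~\cite{BRS16}. One can also enrich the samples, so that they reveal which elements are covered~\cite{CSZZ20} or which nodes are active at each step of a cascade~\cite{CSZZ21}.

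\paragraph{Learning to influence networks with communities.}
Balkanski, Immorlica, and Singer~\cite{BIS17} observe only the size of each cascade, and restrict the network instead. Their algorithm \textsc{COPS} sorts nodes by marginal contribution and discards those whose contribution overlaps with that of an earlier node. Their main theorem \cite[Theorem~12]{BIS17} concerns stochastic block models in which every community is supercritical (\emph{tight}) or subcritical (\emph{loose}), and is free of seeds with constant probability. It states that \textsc{COPS} with overlap parameter $\alpha=1/\poly(n)$ is a constant factor approximation.

The original proof, which is the only one we know of, is organized around the giant component of a tight community. It imports the existence of this component from Erd\H{o}s and R\'enyi~\cite{ER60}, and bounds the overlap of two nodes by conditioning on whether each belongs to it. Because the imported theorem is asymptotic, small communities are treated separately. Loose communities are handled with a Galton--Watson process. There are simple proofs that the giant component exists, notably by Krivelevich and Sudakov~\cite{KS13}, but substituting one leaves the rest of this argument in place. Does the analysis need the giant component at all?

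\paragraph{Main result.}
We show that it does not. Let $\epsilon$ be the constant in the assumptions of~\cite{BIS17}, which are recalled in Section~\ref{s:model}. We prove from first principles that \textsc{COPS} is an $\epsilon^5/100$-approximation for every overlap parameter $0<\alpha\le\epsilon^4/100$, given a number of samples polynomial in $n$ and $1/\alpha$ (Theorem~\ref{thm:main}). This contains the theorem of~\cite{BIS17}. As in the original proof, the solution is taken to have $k$ nodes. Appendix~\ref{app:short} shows that the original statement needs this convention, and that with constant $\alpha$ it can be dropped.

\subsection{Technical overview}

The proof looks only at the connected component $K_a$ of one node $a$. Its first ingredient is that, in a community with $N$ nodes and edge probability $p$, node $a$ reaches at most $t$ other nodes with probability at most $e^{1-p(N-t)}$. Its second ingredient is that the overlap of $a$ with $b$ is exactly the part of the contribution of $a$ that is earned on the event $b\in K_a$. Together they show that two nodes of a tight community $C$ have overlap $\Omega(|C|)$. This one inequality serves twice. It implies that only one node of $C$ survives the pruning, and that this node has contribution $\Omega(|C|)$.

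The tail bound is proved by comparing a graph on $N$ nodes with a graph on $N-1$ nodes. The identity behind the comparison is known. It is a special case of the change of measure formula of R\'ath~\cite[Lemma~2.1]{Rat18}, who applies it to subcritical moments and to the central limit theorem for the giant component, and who points to a similar idea in~\cite{AS08}. It is also related to the final size equations for epidemics~\cite{Bal86}. We rederive the case we need in a few lines. The algorithm, the estimators, and the plan of charging the optimum $|C|$ per tight community and a constant per remaining seed are due to~\cite{BIS17}.

\paragraph{Influence process.}
A realization of the independent cascade process on a set $V$ of $n$ nodes is a random undirected graph $G$ with independent edges. We write $K_a$ for the set of nodes in the component of $a$ in $G$. A seed set $S$ influences $\mathrm{cc}(S)=\bigcup_{a\in S}K_a$, and its value is $f(S)=\E[|\mathrm{cc}(S)|]$. Thus $f$ is monotone and $|S|\le f(S)\le\sum_{a\in S}f(\{a\})$.

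\paragraph{The learning to influence model.}
The input consists of $m$ independent samples $(S_i,|\mathrm{cc}(S_i)|)$, each with a fresh graph $G$ and an independent seed set $S_i\sim\D$. Here $\D$ is a \emph{bounded product distribution}: nodes are included independently, with probabilities in $[\rho,1-\rho]$ for some $\rho\ge1/\poly(n)$. Given $1\le k\le n$, let $S^\star$ maximize $f$ over sets of size at most $k$. An algorithm is a \emph{$c$-approximation} if, from $\poly(n,1/\delta)$ samples and with probability at least $1-\delta$, it finds a set of at most $k$ nodes with value at least $c\cdot f(S^\star)$.

\section{The Algorithm}

This section recalls the algorithm and the assumptions of~\cite{BIS17}.

\subsection{Description of \textsc{COPS}}

The algorithm uses a score $\tilde v(a)$ and a test \textsc{Overlap}, both defined in Section~\ref{s:overlap}.

\begin{algorithm}[H]
\caption{\textsc{COPS} \cite{BIS17}.}
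\begin{algorithmic}
\INPUT Samples, budget $k$, overlap parameter $\alpha$.
\STATE Sort the nodes by decreasing $\tilde v(a)$, breaking ties arbitrarily.
\STATE Scan the list, and prune $a$ if $\textsc{Overlap}(a,b,\alpha)$ is true for some earlier node $b$.
\RETURN the first $k$ survivors.
\end{algorithmic}
\end{algorithm}

The analysis is the same whether $b$ ranges over all earlier nodes or only over earlier survivors. If fewer than $k$ nodes survive, the solution is completed to size $k$ with arbitrary nodes. A solution of size $k$ is implicit in~\cite{BIS17}, where the proof of the main theorem starts from the fact that its value is at least $k$.

\subsection{Marginal contributions and overlap}
\label{s:overlap}

\begin{definition}
For distinct nodes $a$ and $b$, the \emph{first and second order marginal contributions} of $a$ are
\begin{align*}
v(a)&=\E_{S\sim\D}\big[f(S\cup\{a\})-f(S)\mid a\notin S\big],\\
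v_b(a)&=\E_{S\sim\D}\big[f(S\cup\{a\})-f(S)\mid a\notin S,\ b\in S\big].
\end{align*}
\end{definition}

The estimate $\tilde v(a)$ is the mean cascade size over samples with $a\in S_i$, minus the mean over samples with $a\notin S_i$. The estimate $\tilde v_b(a)$ is the same difference among samples with $b\in S_i$. The test $\textsc{Overlap}(a,b,\alpha)$ is true when $\tilde v_b(a)\le(1-\alpha)\tilde v(a)$.

\subsection{The community structure}
\label{s:model}

The nodes are partitioned into communities, with no edges between different communities. Inside a community $C$, each edge is in $G$ independently with probability $p_C$, the product of its probabilities in the block model and in the cascade. As in~\cite{BIS17}, both sources of randomness are redrawn for each sample and averaged over in $f$. So $G[C]$ is an Erd\H{o}s--R\'enyi graph $G_{|C|,p_C}$, and $f(S)=\sum_C f(S\cap C)$. There is a constant $\epsilon\in(0,1)$ such that, for every community $C$:
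\begin{itemize}
\item $C$ is either \emph{tight}, meaning $p_C\ge(1+\epsilon)/|C|$, or \emph{loose}, meaning $p_C\le(1-\epsilon)/|C|$;
\item seed sets are \emph{non-ubiquitous}, meaning $\Pr_{S\sim\D}[S\cap C=\emptyset]\ge\epsilon$.
\end{itemize}

\section{A Single Seed in the Stochastic Block Model}

We need two facts about the cascade started by one node. The first is the usual path counting bound.

\begin{lemma}
\label{lem:loose}
If $a$ lies in a loose community $C$, then $f(\{a\})\le1/\epsilon$.
\end{lemma}
\begin{proof}
Every node of $K_a$ is the end of a path from $a$. There are at most $|C|^\ell$ possible paths of length $\ell$, each present with probability $p_C^\ell$. Hence $\E[|K_a|]\le\sum_{\ell\ge0}(1-\epsilon)^\ell=1/\epsilon$.
\end{proof}

The second fact takes the place of the giant component theorem. Once a community has more than $t+1/p$ nodes, each further node multiplies the probability of reaching at most $t$ others by at most $1-p$.

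\begin{lemma}
\label{lem:tail}
Let $X_N=|K_a|-1$ for a fixed node $a$ of $G_{N,p}$. For every real $t\ge0$,
$$\Pr[X_N\le t]\le e^{1-p(N-t)}.$$
\end{lemma}
\begin{proof}
We fix $p$ and $t$ and use induction on $N$. The bound is trivial if $p(N-t)\le1$, which covers $N=1$. So assume $N-t>1/p\ge1$, and fix a node $b\ne a$ and an integer $0\le j\le t$.

We compute $\Pr[X_N=j,\ b\notin K_a]$ in two ways. Given $X_N=j$, the set $K_a\setminus\{a\}$ is a uniformly random $j$-subset of the other $N-1$ nodes. On the other hand, the event occurs exactly when $a$ reaches $j$ other nodes in the graph with $b$ deleted, and $b$ has no edge to these $j$ nodes or to $a$. Therefore
$$\frac{N-1-j}{N-1}\cdot\Pr[X_N=j]=(1-p)^{j+1}\cdot\Pr[X_{N-1}=j].$$
The fraction on the left is positive. Since $N-j>1/p$, it satisfies
$$\frac{N-1-j}{N-1}=\prod_{i=1}^{j}\Big(1-\frac1{N-i}\Big)\ge(1-p)^j.$$
Hence $\Pr[X_N=j]\le(1-p)\Pr[X_{N-1}=j]$. Summing over $j\le t$ and applying the inductive hypothesis gives $\Pr[X_N\le t]\le e^{-p}\cdot e^{1-p(N-1-t)}=e^{1-p(N-t)}$.
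\end{proof}

\section{Constant Approximation for Tight and Loose Communities}

\paragraph{Overview of analysis.}
We first write both marginal contributions in terms of one random variable, and read off the bounds we need (Lemma~\ref{lem:contrib}). These bounds tell us which nodes survive (Lemma~\ref{lem:prune}). The guarantee follows because the first $k$ survivors have the largest total score among all sets of at most $k$ survivors (Theorem~\ref{thm:main}). Throughout, $\beta=\epsilon^4/48$.

\begin{lemma}
\label{lem:contrib}
Let $a$ be a node in a community $C$.
\begin{enumerate}
\item[(i)] $\epsilon\le v(a)\le f(\{a\})\le|C|$.
\item[(ii)] If $b\notin C$, then $v_b(a)=v(a)$.
\item[(iii)] If $C$ is tight, then $v(a)-v_b(a)\ge\beta|C|$ for all $b\in C\setminus\{a\}$. In particular, $v(a)\ge\beta|C|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw $G$ and $S\sim\D$ independently. Adding $a$ to a seed set gains $|K_a|$ nodes if that set misses $K_a$, and gains nothing otherwise. Let $W$ be the gain from adding $a$ to $S\setminus\{a\}$. The gain from adding $a$ to $(S\setminus\{a\})\cup\{b\}$ is then $W\cdot\one_{b\notin K_a}$. Since $\D$ is a product distribution, these two seed sets have the conditional distributions in the definitions of $v(a)$ and $v_b(a)$. Thus
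\begin{equation}
\label{eq:formula}
v(a)=\E[W]\qquad\text{and}\qquad v(a)-v_b(a)=\E[W\cdot\one_{b\in K_a}].
\end{equation}
Since $K_a\subseteq C$, this gives (ii). Next, $0\le W\le|K_a|$, and $W=|K_a|\ge1$ on the event $S\cap C=\emptyset$. This event is independent of $G$ and has probability at least $\epsilon$. We obtain (i), and also
\begin{equation}
\label{eq:lower}
v(a)-v_b(a)\ge\epsilon\cdot\E\big[|K_a|\cdot\one_{b\in K_a}\big].
\end{equation}

For (iii), take $t=\epsilon|C|/4$, so that $p_C(|C|-t)\ge(1+\epsilon)(1-\epsilon/4)\ge1+\epsilon/2$. By Lemma~\ref{lem:tail}, node $a$ reaches more than $t$ other nodes with probability at least $1-e^{-\epsilon/2}\ge\epsilon/3$. Given that it does, $b$ is among them with probability at least $t/|C|=\epsilon/4$, by symmetry. So~\eqref{eq:lower} yields
$$v(a)-v_b(a)\ge\epsilon\cdot\frac\epsilon3\cdot\frac\epsilon4\cdot\frac{\epsilon|C|}4=\beta|C|.$$
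The last claim follows because $v_b(a)\ge0$ and a tight community has at least two nodes.
\end{proof}

Call the estimates \emph{accurate} if every $\tilde v(a)$ and $\tilde v_b(a)$ is within $\alpha\epsilon/4$ of its true value. By Lemma~\ref{lem:contrib}(i), these errors are then at most $\alpha v(a)/4$. The \emph{leader} of a community is its first node in the sorted list.

\begin{lemma}
\label{lem:prune}
Suppose that $0<\alpha\le\beta/2$ and the estimates are accurate. Then every leader survives, and in a tight community no other node survives.
\end{lemma}
\begin{proof}
The test is true when $(1-\alpha)\tilde v(a)-\tilde v_b(a)\ge0$. The left side is within $\alpha v(a)/2$ of $v(a)-v_b(a)-\alpha v(a)$, so
\begin{equation}
\label{eq:test}
\textsc{Overlap}(a,b,\alpha)\text{ is }
\begin{cases}
\text{false}&\text{if }v(a)-v_b(a)<\alpha v(a)/2,\\
\text{true}&\text{if }v(a)-v_b(a)\ge2\alpha v(a).
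\end{cases}
\end{equation}
A leader is preceded only by nodes of other communities, so it survives by Lemma~\ref{lem:contrib}(ii). Any other node $a$ of a tight community $C$ is pruned by its leader, by Lemma~\ref{lem:contrib}(iii) and $\beta|C|\ge2\alpha v(a)$.
\end{proof}

We now compare the solution with the optimum.

\begin{theorem}
\label{thm:main}
In the setting of Section~\ref{s:model}, let $0<\alpha\le\epsilon^4/100$ and $0<\delta<1$. Given
$$m\ge\frac{128\,n^2}{\alpha^2\epsilon^2\rho^4}\ln\frac{4n^2}{\delta}$$
samples, with probability at least $1-\delta$ the set $R$ returned by \textsc{COPS} satisfies $f(R)\ge\frac{\epsilon^5}{100}f(S^\star)$. In particular, \textsc{COPS} with $\alpha=1/\poly(n)$ is a constant factor approximation.
\end{theorem}
\begin{proof}
By Hoeffding's inequality the estimates are accurate with probability at least $1-\delta$ (Lemma~\ref{lem:estimates} with $\eta=\alpha\epsilon/4$). Assume that they are. Let $A\subseteq R$ consist of the first $k$ survivors, or of all survivors if there are fewer. Let $L$ consist of the leaders of the tight communities that meet $S^\star$.

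By Lemma~\ref{lem:prune}, $L$ is a set of at most $k$ survivors. The scores satisfy $0<\frac34v(a)\le\tilde v(a)\le\frac54v(a)$. The sorting therefore gives $\sum_{a\in L}\tilde v(a)\le\sum_{a\in A}\tilde v(a)$, and so $\sum_{a\in L}v(a)\le2\sum_{a\in A}v(a)$.

The optimum gains at most $1/\epsilon$ per seed in a loose community, by Lemma~\ref{lem:loose}, and at most $|C|$ in each tight community $C$ that it meets. By parts (iii) and (i) of Lemma~\ref{lem:contrib},
$$f(S^\star)\le\frac k\epsilon+\frac1\beta\sum_{a\in L}v(a)\le\frac k\epsilon+\frac2\beta\sum_{a\in A}f(\{a\}).$$
Every community $C$ satisfies $\sum_{a\in A\cap C}f(\{a\})\le f(A\cap C)/\epsilon$. For tight $C$ this holds because $|A\cap C|\le1$ by Lemma~\ref{lem:prune}. For loose $C$ the sum is at most $|A\cap C|/\epsilon$ by Lemma~\ref{lem:loose}, and $|A\cap C|\le f(A\cap C)$. Summing over communities, and using $k\le f(R)$ and $f(A)\le f(R)$, we conclude that
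$$f(S^\star)\le\frac k\epsilon+\frac{96}{\epsilon^5}f(A)\le\frac{97}{\epsilon^5}f(R).$$

Finally, if $\alpha=1/\poly(n)$, then the number of samples required is polynomial, and $\alpha\le\epsilon^4/100$ once $n$ exceeds a constant $n_0$. For $n\le n_0$, any nonempty set is a $1/n_0$-approximation.
\end{proof}

\appendix

\section{Accuracy of the Estimates}

We use Hoeffding's inequality~\cite{Hoe63} in the following form. If $Z_1,\dots,Z_m$ are i.i.d., take values in an interval of length $w$, and have mean at most $-s<0$, then $\Pr[\sum_iZ_i\ge0]\le e^{-2ms^2/w^2}$. The next lemma is an explicit version of the one in \cite[Appendix~B]{BIS17}.

\begin{lemma}
\label{lem:estimates}
Let $0<\eta\le1$ and $m\ge8n^2\eta^{-2}\rho^{-4}\ln(4n^2/\delta)$. With probability at least $1-\delta$, all the estimates $\tilde v(a)$ and $\tilde v_b(a)$ are defined and are within $\eta$ of their true values.
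\end{lemma}
\begin{proof}
Let $Y_i\in[0,n]$ be the size of the $i$th cascade. Let $B$ be one of the conditions ``$a\in S$'' or ``$a\notin S$'', possibly together with ``$b\in S$'' for some $b\ne a$. There are at most $2n^2$ such conditions, and each has probability at least $\rho^2$. Put $\mu_B=\E[f(S)\mid B]$. Since $\D$ is a product distribution, each marginal contribution is a difference of two values $\mu_B$, and its estimate is the difference of the corresponding sample means. It thus suffices to estimate every $\mu_B$ within $\eta/2$.

For each condition $B$ and each sign, consider
$$Z_i=\one_{S_i\text{ satisfies }B}\cdot\big(\pm(Y_i-\mu_B)-\eta/2\big).$$
These variables have mean at most $-\rho^2\eta/2$ and lie in an interval of length $2n$. Hence $\sum_iZ_i\ge0$ with probability at most $e^{-m\rho^4\eta^2/(8n^2)}\le\delta/(4n^2)$. By a union bound, all these sums are negative with probability at least $1-\delta$. In that case every $B$ is satisfied by some sample, and the mean of $Y_i$ over those samples is within $\eta/2$ of $\mu_B$.
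\end{proof}

\section{Solutions with Fewer than $k$ Nodes}
\label{app:short}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It examines the variant of \textsc{COPS} that returns the set $A$ of at most $k$ survivors without completing it. We assume that $0<\alpha\le\epsilon^4/100$ and that the estimates are accurate.

\paragraph{For $\alpha=o(1)$, the completion is necessary.}
Let $\epsilon=1/2$, let $k=n$ be a power of two, and let $N$ be the largest power of two with $N\le\min\{n,1/(8\alpha)\}$. Take $n/N$ communities of size $N$, with edge probability and seed probability both equal to $1/(2N)$. The communities are loose and the seed sets are non-ubiquitous. For distinct $a,b$ in one community, restricting~\eqref{eq:lower} to the event that the edge $ab$ is present gives
$$v(a)-v_b(a)\ge\frac1{2N}\ge4\alpha\ge2\alpha v(a),$$
since $v(a)\le f(\{a\})\le2$. By~\eqref{eq:test}, only the leaders survive. Thus $f(A)\le2n/N=o(n)$, whereas $f(S^\star)=n$.

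\paragraph{For constant $\alpha$, it can be omitted.}
We show that $f(A)\ge\gamma f(S^\star)$ for $\gamma=\alpha\epsilon^4/2$. If $|A|=k$, this follows from Theorem~\ref{thm:main}. Otherwise $A$ contains all survivors, and since $f(S^\star)\le n$ it suffices to prove $f(A\cap C)\ge\gamma|C|$ for every community $C$. The leader of $C$ achieves this alone if $|C|\le1/\gamma$, and by Lemma~\ref{lem:contrib} also if $C$ is tight.

Now let $C$ be loose with $|C|>1/\gamma$, and let $a\in C$. We use the tree counting argument of Aizenman and Newman~\cite{AN84}. For any $x,y\in K_a$, a spanning tree of $K_a$ contains a node $z$ and three edge-disjoint paths, possibly of length zero, from $a$ to $z$, from $z$ to $x$, and from $z$ to $y$. There are at most $|C|^{i+j+\ell}$ possible triples of such paths with lengths $i,j,\ell$, each present with probability $p_C^{i+j+\ell}$. Summing over $i,j,\ell\ge0$ gives $\E[|K_a|^2]\le\epsilon^{-3}$. By~\eqref{eq:formula} and symmetry, every $b\in C\setminus\{a\}$ satisfies
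$$v(a)-v_b(a)\le\E\Big[|K_a|\cdot\frac{|K_a|-1}{|C|-1}\Big]\le\frac{\E[|K_a|^2]}{|C|}<\frac{\gamma}{\epsilon^3}=\frac{\alpha\epsilon}2\le\frac{\alpha v(a)}2.$$
By~\eqref{eq:test} and Lemma~\ref{lem:contrib}(ii), no node of $C$ is pruned, so $f(A\cap C)=|C|$.

\end{document}
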